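# The approximation threshold of finite adaptability with discrete recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite adaptability replaces a fully adjustable policy by a list of contingency plans. We determine the worst-case accuracy of lists of subexponential length when the recourse is discrete, the uncertainty set is convex of dimension $d$, and the number $m$ of uncertain constraints is fixed. For capacity constraints with nonnegative left-hand sides, $d+1$ plans suffice if the capacities are enlarged by the factor $m$. We prove that every fixed factor strictly between $1$ and $m$ requires $2^{\Theta(d)}$ plans in the worst case. Even for path recourse over a simplex or a budgeted set, a factor below $m$ requires superpolynomially many plans, and approximating the fully adaptable value within it is NP-hard. These results are instances of a general law: for any continuous cost of the $m$ left-hand sides, the threshold is given by the quasi-concave envelope of the cost.

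## I. INTRODUCTION

Bertsimas and Caramanis [3] introduced finite adaptability to handle discrete recourse in robust optimization. The decision-maker prepares $k$ plans and implements one of them after observing the uncertainty. This gives a hierarchy between the static and the completely adaptable problem. Several methods for robust integer optimization are built on it [4], [10], [18], [22]. Its value depends on how far up one must go to obtain a given accuracy.

The answer is known when only the objective is uncertain. If the uncertainty has dimension $d$, then $d+1$ plans are exact [10], also for objectives concave in the uncertainty [15]. Without first-stage variables, an exact list can be computed from an oracle for the nominal problem [5].

Much less is known about uncertain constraints. Convergence holds under a continuity assumption [13], with a rate of the form $k^{-\beta/d}$ under Hölder continuity [19]. The general bounds for exactness can be exponential in $d$ [15]. In the other direction, exactness may require every feasible plan [10], and polynomially many plans may give a poor approximation [7]. Both lower bounds use a growing number of uncertain constraints. They leave open the case of a fixed number, one of the regimes that [3] singles out as favorable.

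We settle the worst case of that regime. The basic problem is

$$
\begin{aligned}
\min:\quad & z\\
\text{s.t.}:\quad & B(\omega)\,y(\omega)\le z\mathbf 1,\qquad y(\omega)\in Y,\qquad \forall\,\omega\in\Omega .
\end{aligned}
\tag{I.1}
$$

Here $Y\subseteq\{0,1\}^n$, the set $\Omega\subseteq\mathbb R^d$ is compact and convex, and $B(\omega)$ is an $m\times n$ matrix that is affine in $\omega$. Write $\mathrm{CompAdapt}$ for the optimal value, and $\mathrm{Adapt}_k$ for the value when $y(\cdot)$ takes at most $k$ values.

**Theorem 1:** Fix $m\ge2$ and $1<\alpha<m$. Consider the instances of (I.1) with $B(\omega)y\ge0$ for all $\omega\in\Omega$ and $y\in Y$.

**(a)** Every instance satisfies $\mathrm{Adapt}_{d+1}\le m\cdot\mathrm{CompAdapt}$.

**(b)** The least $k$ such that $\mathrm{Adapt}_k\le\alpha\cdot\mathrm{CompAdapt}$ on all instances of dimension $d$ is $2^{\Theta(d)}$. The lower bound holds with $n=O(d)$.

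**(c)** Let $Y$ be the set of source–sink paths in a series-parallel digraph, let $B(\omega)\ge0$, and let $\Omega$ be a simplex or a budgeted set. There are such instances of arbitrarily large encoding length $I$ on which the factor $\alpha$ requires $2^{I^c}$ plans, where $c=c(m,\alpha)>0$.

**(d)** On the class in (c), it is NP-hard to approximate $\mathrm{CompAdapt}$ within the factor $\alpha$.

*Remark 1:* Following [3], a list of $k$ plans can be viewed as $\log_2k$ bits of information about $\omega$. By Theorem 1, the worst-case value of information is asymptotically flat from $\log_2(d+1)$ bits up to any $o(d)$ bits.

### Contributions and Paper Outline

Part (a) is easy: add the rows and apply the result for objective uncertainty. Such aggregation is classical, in surrogate constraints [8] and in min-max optimization [1]. The new content is that it cannot be improved. We establish three things.

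(1) The hierarchy makes no worst-case progress beyond level $d+1$ until it reaches an exponential level.

(2) The same threshold limits every polynomial-time approximation of the fully adaptable value, unless P = NP.

(3) Both statements hold for every continuous cost $F$ of the $m$ rows, with a threshold that can be read off from $F$.

Point (1) includes a converse to the theorem of Kurtz [15]. For a fixed cost on a compact range, subexponential lists guarantee arbitrary accuracy only if the cost is quasi-concave.

Point (2) complements the exact complexity classification in [17]. Its closest predecessor is vertex cover in $m$-uniform hypergraphs. Take the unit simplex on the vertices, with one plan per hyperedge whose rows are the weights of its vertices. Then $\mathrm{CompAdapt}$ is the reciprocal of the cover number. Thus [6] already gives part (d) for $\alpha<m-1$, and [14] gives all $\alpha<m$ by a reduction from unique games. Our reduction starts from gap 3-SAT and applies to every $F$.

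Section II states the general theorem, and Section III proves the upper bounds. Section IV proves the exponential lower bound. Section V constructs instances of polynomial size and proves hardness. Section VI completes the proofs and evaluates the threshold in examples.

## II. DEFINITIONS

### A. The Model

Fix a convex set $C\subseteq\mathbb R^m$ with nonempty interior and a continuous function $F:C\to\mathbb R$. An instance consists of a nonempty compact convex set $\Omega\subseteq\mathbb R^d$, a set $X$ of first-stage decisions, finite nonempty sets $Y(x)$ of plans, and an *outcome*

$$
g(x,y,\omega)=A(\omega)x+B(\omega)y .
$$

The matrices are affine in $\omega$, and every outcome is required to lie in $C$. Constraints without uncertainty are absorbed in $X$ and $Y(x)$, and their number is unrestricted. We put

$$
\begin{aligned}
\mathrm{CompAdapt}&=\inf_{x\in X}\ \max_{\omega\in\Omega}\ \min_{y\in Y(x)}F(g(x,y,\omega)),\\
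\mathrm{Adapt}_k&=\inf_{x\in X}\ \min_{y_1,\dots,y_k\in Y(x)}\ \max_{\omega\in\Omega}\ \min_{j\le k}F(g(x,y_j,\omega)).
\end{aligned}
\tag{II.2}
$$

We drop $x$ from the notation when it is fixed or absent. Accuracy is measured in one of two settings.

- In the *additive setting*, $C$ is compact.
- In the *norm setting*, $C=\mathbb R^m_+$ and $F$ is a norm that is monotone on $C$. The rows are scaled so that $F(e_i)=1$.

Problem (I.1) is the norm setting with $F=\|\cdot\|_\infty$. Our algorithms need the following assumption.

**Oracle Assumption:** *There are no first-stage variables, the data are rational, and $\Omega$ is a polytope given by inequalities. Linear functions can be minimized over $Y\subseteq\{0,1\}^n$ in polynomial time.*

A *path instance* is such an instance in which $Y$ consists of the incidence vectors of the source–sink paths of a series-parallel digraph. Parallel arcs are allowed. By a *simplex* we mean a set $\{\omega\ge0:\mathbf 1^\top\omega\le\Gamma\}$. A *budgeted set* is its intersection with $[0,1]^d$. One parameter may affect many entries of $B$.

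### B. The Envelope

For $u\in C$ define

$$
\hat F(u)=\sup\Big\{\min_{i\le s}F(p^i)\ :\ s\ge1,\ p^1,\dots,p^s\in C,\ u\in\operatorname{conv}\{p^1,\dots,p^s\}\Big\}.
$$

Then $\hat F\ge F$, and for every $v$,

$$
\{\hat F>v\}=\operatorname{conv}\{F>v\}.
\tag{II.3}
$$

Hence $\hat F$ is the least quasi-concave function above $F$. In the additive setting, let

$$
\gamma(F)=\sup_{u\in C}\big(\hat F(u)-F(u)\big).
$$

In the norm setting, $\hat F(u)=\mathbf 1^\top u$. Indeed, this linear function dominates $F$ on $C$, and $u$ is a convex combination of the points $(\mathbf 1^\top u)e_i$. In that setting, let

$$
\rho(F)=\max\{\mathbf 1^\top u: u\ge0,\ F(u)\le1\}.
$$

**Theorem 2:** Fix $F$ in the additive setting.

**(a)** Every instance satisfies $\mathrm{Adapt}_{d+1}\le\mathrm{CompAdapt}+\gamma(F)$. Under the Oracle Assumption, any fixed additive error larger than $\gamma(F)$ can be achieved and certified in polynomial time with $d+1$ plans.

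**(b)** For fixed $0<\varepsilon<\gamma(F)$, the least $k$ that guarantees additive error $\varepsilon$ in dimension $d$ is $2^{\Theta(d)}$. The lower bound holds with $O(d)$ binary variables.

**(c)** For such $\varepsilon$, there are path instances of arbitrarily large encoding length $I$ that require $2^{I^c}$ plans, where $c=c(F,\varepsilon)>0$.

**(d)** For such $\varepsilon$, approximating $\mathrm{CompAdapt}$ from above within $\varepsilon$ is NP-hard on path instances.

In the norm setting the same statements hold for ratios. The ratio $\rho(F)$ itself is achieved in (a), and (b)–(d) hold for every fixed ratio $1<\alpha<\rho(F)$. In (c) and (d), $\Omega$ may then be taken to be a simplex or a budgeted set.

## III. UPPER BOUNDS

### A. Few Plans Attain the Envelope

**Proposition 1:** Fix $x$. Suppose that for every $\omega\in\Omega$ some plan satisfies $\hat F(g(y,\omega))\le v$. Then a list of at most $d+1$ plans has the same property.

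This extends the argument for concave costs in [15].

PROOF. By (II.3), the sets $D_y=\{\omega\in\Omega:\hat F(g(y,\omega))>v\}$ are convex. There are finitely many, and they have no common point. By Helly's theorem, at most $d+1$ of them already have no common point. □

Since $F\le\hat F\le F+\gamma(F)$, respectively $F\le\hat F\le\rho(F)F$, this gives the inequalities in Theorem 2(a).

*Remark 2 (several stages):* Let $\omega=(\omega_1,\dots,\omega_T)\in\Omega$ be revealed in blocks. After each block, a decision $y_t$ is chosen from a finite nonempty set determined by the earlier decisions. The outcome is affine in $\omega$ for fixed decisions. If a nonanticipative policy guarantees $\hat F\le v$, then so does one with at most $(d+1)^T$ decision sequences.

To see this, put $D(y_{\le T})=\{\omega\in\Omega:\hat F(g)>v\}$. Let $D(y_{<t})$ be the projection of $\bigcap_{y_t}D(y_{\le t})$ onto the first $t-1$ blocks. These sets are convex. From a history in $D(y_{\le t})$ the adversary can force $\hat F>v$, so the sets $D(y_1)$ have no common point.

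Suppose that $y_{<t}$ is used on a convex set of histories disjoint from $D(y_{<t})$. Let $R$ be the convex set of their extensions by one block. By Helly's theorem, at most $d+1$ of the sets $D(y_{\le t})$, say $D_1,\dots,D_k$, have no common point in $R$. Any two disjoint convex sets lie in complementary convex sets [12]. Apply this to $D_1$ and $R\cap D_2\cap\dots\cap D_k$. It splits $R$ into a convex part that misses $D_1$ and a convex part in which $D_2,\dots,D_k$ have no common point. Repeating, we partition $R$ into at most $k$ convex parts, the $i$th of which misses $D_i$. Use the $i$th decision on the $i$th part, and continue to the next stage.

### B. Computing the Plans

**Proposition 2:** Fix $F$ and $\delta>0$. Under the Oracle Assumption, one can compute in polynomial time at most $d+1$ plans and an upper bound $v$ on their worst-case cost, such that

- $v\le\rho(F)\,\mathrm{CompAdapt}$ in the norm setting;
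- $v\le\mathrm{CompAdapt}+\gamma(F)+\delta$ in the additive setting.

PROOF. We use the following consequence of the ellipsoid method [9, Ch. 6]. A linear program whose inequalities have polynomial size and can be separated in polynomial time can be solved in polynomial time. The method also returns polynomially many of the inequalities that give the same value, or that are already infeasible.

In the norm setting we follow [5]. Maximize $v$ subject to $\omega\in\Omega$ and $\mathbf 1^\top g(y,\omega)\ge v$ for all $y\in Y$. Separation is linear optimization over $Y$, and the optimum is at most $\rho(F)\,\mathrm{CompAdapt}$. Delete returned plans as long as the optimum is unchanged. By Proposition 1, at most $d+1$ remain. Their worst-case cost is at most $v$, because $F(u)\le\mathbf 1^\top u$.

In the additive setting, fix a rational grid of levels with spacing at most $\delta/2$, starting below $\min F$ and ending above $\max F$. For each level $v$ we have $F\ge v-\gamma(F)$ on the compact set $\operatorname{conv}\{F\ge v\}$. By uniform continuity, this set lies in a rational polytope $K_v$ such that

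$$
F\ge v-\gamma(F)-\delta/2\quad\text{on }K_v\cap C .
$$

Take $K_v=\emptyset$ if $v>\max F$. These polytopes do not depend on the instance.

For each level, test the system

$$
\omega\in\Omega,\qquad g(y,\omega)\in K_v\quad\forall y\in Y .
$$

Separation takes one linear optimization over $Y$ for each inequality of $K_v$. The system is feasible at the lowest level and infeasible at the highest. Let $v$ be the first infeasible level. Feasibility at the preceding level gives $\mathrm{CompAdapt}\ge v-\gamma(F)-\delta$.

Reduce the plans returned at level $v$ to a minimal nonempty family whose system is infeasible. By Helly's theorem it has at most $d+1$ members. For each $\omega$, one of them has its outcome outside $K_v$, and hence has cost less than $v$. □

### C. Exponentially Many Plans Close the Gap

**Proposition 3:** Let $\varepsilon>0$. In the additive setting there is a constant $\Lambda=\Lambda(F,\varepsilon)$ such that $\mathrm{Adapt}_k\le\mathrm{CompAdapt}+\varepsilon$ for $k\ge\Lambda^d$. In the norm setting, $\mathrm{Adapt}_k\le(1+\varepsilon)\,\mathrm{CompAdapt}$ for $k\ge(2+4/\varepsilon)^d$.

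Both parts are standard volume arguments.

PROOF. Fix $x$. Passing to the affine hull, assume that $\Omega$ has full dimension $d\ge1$.

In the additive setting, use the norm with unit ball $\Omega-\Omega$. A maximal $\delta$-separated subset of $\Omega$ has at most $(1+2/\delta)^d$ points. List an optimal plan for each. If $\omega$ is within distance $\delta$ of $\omega'$, then $g(y,\omega)-g(y,\omega')\in\delta(C-C)$ for every $y$. Uniform continuity of $F$ gives the claim.

In the norm setting, let $K_o=(\Omega-o)\cap(o-\Omega)$ for $o\in\Omega$. The change of variables $(o,w)\mapsto(o+w,o-w)$ shows that

$$
\int_\Omega\operatorname{vol}(K_o)\,do=2^{-d}\operatorname{vol}(\Omega)^2,
$$

as in [21]. Fix $o$ with $\operatorname{vol}(K_o)\ge2^{-d}\operatorname{vol}(\Omega)$.

Take a maximal subset of $\Omega$ whose pairwise distances exceed $\varepsilon$ in the norm with unit ball $K_o$. The translates of $\frac\varepsilon2K_o$ by its points are disjoint and lie in $\Omega+\frac\varepsilon2(\Omega-o)$. So it has at most $(2+4/\varepsilon)^d$ points. For each such point $\omega'$, list a plan that is optimal at $\omega''=(\omega'+\varepsilon o)/(1+\varepsilon)$.

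Every $\omega\in\Omega$ can be written as $\omega'+\varepsilon w$ with $w\in K_o$. Then

$$
\omega''=\frac{\omega+\varepsilon(o-w)}{1+\varepsilon},\qquad o-w\in\Omega .
$$

Outcomes are affine and nonnegative on $\Omega$, so $g(y,\omega)\le(1+\varepsilon)g(y,\omega'')$ componentwise. The claim follows from the monotonicity of $F$. □

## IV. AN EXPONENTIAL LOWER BOUND

We use Hoeffding's inequality in the following form. The average of $N$ independent $[0,1]$-valued variables exceeds its mean by more than $\delta$ with probability at most $e^{-2\delta^2N}$. For two strings of length $N$, let $\operatorname{agr}(z,\sigma)$ be the fraction of positions at which they agree.

### A. An Example with Two Constraints

Let $\Omega$ be the budgeted set with coordinates $\omega_{j,0},\omega_{j,1}$ for $j\in[N]$ and budget $N$. Let $F=\|\cdot\|_\infty$. There are two kinds of plans:

- for $j\in[N]$, a plan with outcome $(\omega_{j,0},\omega_{j,1})$;
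- for $\sigma\in\{0,1\}^N$, a plan with outcome $\big(\frac2N\sum_j\omega_{j,1-\sigma_j},\,0\big)$.

If both entries of some pair are at most $2/3$, a plan of the first kind costs at most $2/3$. Otherwise let $\sigma$ select the larger entry of each pair. The other entries sum to less than $N/3$, so the plan $\sigma$ costs less than $2/3$. Thus $\mathrm{CompAdapt}\le2/3$.

For $z\in\{0,1\}^N$, consider the scenario with $\omega_{j,z_j}=1$ for all $j$. Plans of the first kind cost $1$ there, and the plan $\sigma$ costs $2(1-\operatorname{agr}(z,\sigma))$. Choosing $z$ at random shows that $\mathrm{Adapt}_k\ge1-2\delta$ whenever $k<e^{2\delta^2N}$. ▲

Plans of the first kind are good at mixtures of scenarios and bad at the scenarios being mixed. Plans of the second kind must identify the scenario. To reach the exact threshold, we combine both features in a single plan.

### B. Gap Pairs

Call $a<b$ a *gap pair* if $F(u)<a$ and $b<\hat F(u)$ for some $u\in C$. Then $u$ is a convex combination of points at which $F>b$.

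Since $F$ is continuous and rational interior points are dense in $C$, we may perturb these points and their weights. We obtain rational points $p^1,\dots,p^s$, a rational probability vector $\lambda$, the point $p=\sum_i\lambda_ip^i$, and a number $\kappa>0$ such that

$$
\begin{aligned}
\|u-p\|\le\kappa&\ \Longrightarrow\ u\in C\text{ and }F(u)<a,\\
\|u-p^i\|\le\kappa&\ \Longrightarrow\ u\in C\text{ and }F(u)>b .
\end{aligned}
\tag{IV.4}
$$

Here $\|\cdot\|$ is the Euclidean norm. Put $U=\sum_i\|p^i\|$, so that $\|p-p^i\|\le2U$. We keep this notation through Section V. Constants may depend on $F$, $a$ and $b$.

**Lemma 1:** Consider finitely many items with weights in $[0,\eta]$ and total weight $w$. They can be colored with $s$ colors so that the weight of color $i$ is within $\eta$ of $\lambda_iw$ for every $i$.

PROOF. Order the items. For $i<s$, end color $i$ at the shortest prefix of weight at least $(\lambda_1+\dots+\lambda_i)w$, and give the remaining items color $s$. Each prefix exceeds its target by an amount in $[0,\eta]$. The error of a color is the difference of two such amounts. □

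### C. The Construction

**Proposition 4:** Let $a<b$ be a gap pair. There is $c>0$ such that, for every large $N$, some instance with $d=O(N)$, with $O(N)$ binary variables and with no first-stage variables satisfies

$$
\mathrm{CompAdapt}<a,\qquad \mathrm{Adapt}_k>b\quad\text{for all }k\le2^{cN}.
$$

The uncertainty set is the convex hull of an error-correcting code. We use the code as in fingerprinting protocols for equality [16]: agreement with a codeword is a linear function that is close to the indicator of that codeword.

PROOF. Choose an integer $r\ge2$ with $U\big(\sqrt{2/r}+2/r\big)\le\kappa$. Let $\eta=r^{-2}$ and $q=2r^2$. A uniform string in $[q]^N$ has expected agreement $\eta/2$ with any given string. So the agreement exceeds $\eta$ with probability at most $e^{-\eta^2N/2}$. A greedy choice therefore gives $Z\subseteq[q]^N$ with

$$
|Z|\ge e^{\eta^2N/2},\qquad\operatorname{agr}(z,z')\le\eta\quad\text{for distinct }z,z'\in Z .
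$$

For $z\in Z$, let $\omega^z\in\{0,1\}^{N\times q}$ have $\omega^z_{j,t}=1$ exactly when $z_j=t$. Let $\Omega=\operatorname{conv}\{\omega^z:z\in Z\}$.

A plan consists of a position $j\in[N]$, a coloring $\chi:[q]\to[s]$, and a set $S\subseteq Z$ with $|S|\le r$. Its outcome is

$$
g(\omega)=\sum_{t\in[q]}\omega_{j,t}\,p^{\chi(t)}+\sum_{\sigma\in S}\Big(\frac1N\sum_{l=1}^N\omega_{l,\sigma_l}\Big)\big(p-p^{\chi(\sigma_j)}\big).
\tag{IV.5}
$$

This has the form $B(\omega)y$ with $(r+1)sqN$ binary variables. For each $(l,t,i)$, use one column $\omega_{l,t}p^i$ and $r$ copies of the column $\omega_{l,t}(p-p^i)/N$.

*Outcomes at codewords.* At $\omega^z$, the coefficient belonging to $\sigma$ in (IV.5) is $\operatorname{agr}(z,\sigma)$. The terms with $\sigma\ne z$ have total norm at most $2Ur\eta=2U/r$. Thus

$$
\|g(\omega^z)-p^{\chi(z_j)}\|\le\frac{2U}r\quad(z\notin S),\qquad
\|g(\omega^z)-p\|\le\frac{2U}r\quad(z\in S).
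\tag{IV.6}
$$

By (IV.4), these outcomes lie in $C$. Hence $g(\Omega)\subseteq C$, and the instance is admissible.

*Short lists fail.* By (IV.4) and (IV.6), a plan costs more than $b$ at every codeword outside its set $S$. If $kr<|Z|$, then any $k$ plans all cost more than $b$ at some common codeword.

*Every scenario has a good plan.* Write $\omega=\sum_z\nu_z\omega^z$ with $\nu$ a probability vector. Take $S=\{z:\nu_z>1/r\}$, and put

$$
w_{j,t}=\sum_{z\notin S,\ z_j=t}\nu_z,\qquad w=\sum_{z\notin S}\nu_z .
$$

Then

$$
\frac1N\sum_{j}\sum_tw_{j,t}^2=\sum_{z,z'\notin S}\nu_z\nu_{z'}\operatorname{agr}(z,z')\le\frac1r+\eta\le\frac2r .
$$

So some position $j$ has $w_{j,t}\le\sqrt{2/r}$ for every $t$. Lemma 1 gives a coloring with

$$
\Big\|\sum_tw_{j,t}\,p^{\chi(t)}-wp\Big\|\le U\sqrt{2/r}.
$$

Averaging (IV.6) with the weights $\nu_z$ shows that $g(\omega)$ is within $2U/r$ of $\sum_tw_{j,t}p^{\chi(t)}+(1-w)p$. Therefore $\|g(\omega)-p\|\le\kappa$, and the plan $(j,\chi,S)$ costs less than $a$ at $\omega$. □

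## V. EXPLICIT INSTANCES AND COMPLEXITY

The sets $\Omega$ and $Y$ in Proposition 4 need not have short descriptions. We now give a construction of polynomial size. The difficulty is that a scenario is no longer a mixture of codewords. On a simplex it is an arbitrary nonnegative vector of bounded total mass.

### A. Probes and a Splitting Lemma

Fix $0<\eta\le1/2$ with $31\eta U\le\kappa$. In the norm setting, require also that

$$
(1+\eta)F(p)+31\eta\sum_iF(p^i)<a .
$$

By (IV.4), or by the triangle inequality in the norm setting,

$$
F\Big(\theta p+\sum_i\epsilon_ip^i\Big)<a\qquad\text{whenever all }|\epsilon_i|\le31\eta .
\tag{V.7}
$$

This holds for $\theta=1$ in general, and for all $\theta\in[0,1+\eta]$ in the norm setting. Let $L=\lfloor2/\eta^3\rfloor+1$, which is a constant.

Let $Q$ be a finite set of *questions*, each with a finite nonempty set of *answers*. Let $E$ be the set of question–answer pairs $(j,t)$. The uncertain vector $\omega$ is indexed by $E^L$.

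A *probe* $\pi$ consists of a nonempty set $S_\pi\subseteq Q$ and a map that assigns a *reading* to each pair $(j,t)$ with $j\in S_\pi$. Each application will fix a finite collection of probes. For a reading $o$, define $w_{\pi,o}\in\mathbb R^E$ to be $1/|S_\pi|$ on the pairs that have reading $o$, and zero elsewhere. Let $w_0\in\mathbb R^E$ be the constant vector $1/|Q|$. A distribution on probes is *balanced* if $\mathbb E_\pi\sum_ow_{\pi,o}=w_0$.

A *history* is a sequence $h=((\pi_1,o_1),\dots,(\pi_l,o_l))$ with $l\le L$. Its *mass* is the linear form

$$
P_h(\omega)=\big\langle w_{\pi_1,o_1}\otimes\dots\otimes w_{\pi_l,o_l}\otimes w_0^{\otimes(L-l)},\ \omega\big\rangle ,
$$

whose coefficients are nonnegative. For $l<L$, put

$$
M_h(\pi)=\sum_oP_{h,(\pi,o)},\qquad W_h(\pi)=M_h(\pi)-\max_oP_{h,(\pi,o)} .
$$

For every balanced distribution, $\mathbb E\,M_h(\pi)=P_h$.

We use two uncertainty sets:

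$$
\begin{aligned}
\Delta&=\{\omega\ge0:\ P_\emptyset\le1\}=\{\omega\ge0:\ \mathbf 1^\top\omega\le|Q|^L\},\\
\Omega_0&=\{\omega\ge0:\ P_\emptyset=1,\ M_h(\pi)=P_h\text{ for all }\pi\text{ and all }h\text{ of length}<L\}.
\end{aligned}
$$

A *strategy* $z$ selects one answer to each question. Let $1_z\in\{0,1\}^E$ be its indicator, and let $\omega^z=1_z^{\otimes L}$. Since $\langle w_0,1_z\rangle=\sum_o\langle w_{\pi,o},1_z\rangle=1$, the point $\omega^z$ lies in $\Omega_0$. It also lies in the budgeted set $\Delta\cap[0,1]^{E^L}$.

For general $F$ we take $\Omega=\Omega_0$. In the norm setting we may instead take the simplex $\Delta$ or this budgeted set.

A *tree* has a probe at each inner node and one child for each reading of that probe. We identify nodes with histories. On $\Omega_0$, the masses of the leaves of any tree of depth less than $L$ sum to one.

**Lemma 2:** For every $\omega\in\Delta$ there is a tree of depth less than $L$ whose leaf masses sum to at most $1+\eta$, and such that every leaf $\ell$ satisfies

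**(a)** $M_\ell(\pi)\ge P_\ell-\eta$ for every probe $\pi$;

**(b)** $\mathbb E\,W_\ell(\pi)\le\eta$ for every balanced distribution.

Part (b) says that the next reading at a leaf can be predicted, except on a small mass. The idea of conditioning until no further progress is possible comes from correlation rounding [2]. Here $\omega$ need not satisfy any consistency conditions, so conditioning can increase the total mass. A potential function controls the increase.

PROOF. Let $f(t)=t+\eta t^2$ and $\beta=\eta^2/2$. Call a probe *good at $h$* if

$$
\max_oP_{h,(\pi,o)}\le P_h-\beta\eta\qquad\text{and}\qquad\sum_of\big(P_{h,(\pi,o)}\big)\le f(P_h).
$$

Starting from the root, apply a good probe wherever one exists. A node at depth $l$ has mass between $0$ and $1-l\beta\eta$. So $l\le2/\eta^3<L$, and the process stops with no good probe at any leaf. Moreover,

$$
\sum_\ell P_\ell\le\sum_\ell f(P_\ell)\le f(P_\emptyset)\le1+\eta .
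$$

Fix a leaf, and write $P,M,W$ for $P_\ell,M_\ell(\pi),W_\ell(\pi)$. The largest child has mass $M-W$, so

$$
\sum_of\big(P_{\ell,(\pi,o)}\big)\le M+\eta M(M-W)=f(M)-\eta MW .
\tag{V.8}
$$

Hence a probe with $M\le P-\beta\eta$ would be good. This proves (a).

Suppose that (b) fails. Then $P=\mathbb EM\ge\mathbb EW>\eta$ and $\mathbb E(M-\beta W)<P-\beta\eta$. Choose a probe with $M-\beta W<P-\beta\eta$. Its largest child has mass $M-W<P-\beta\eta$.

If $M\le P$, then (V.8) shows that this probe is good. Otherwise $\eta<P<M\le P+\beta W$, and

$$
f(M)-f(P)\le\beta W(1+2\eta M)=\tfrac12\eta^2W+\eta^3MW\le\eta MW .
$$

The last step uses $\eta<M$ and $\eta^2\le1/2$. By (V.8) the probe is again good, a contradiction. □

### B. Path Instances

**Proposition 5:** Let $a<b$ be a gap pair. There is $c>0$ such that, for every large $N$, some path instance of encoding length $N^{O(1)}$ satisfies

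$$
\mathrm{CompAdapt}<a,\qquad\mathrm{Adapt}_k>b\quad\text{for all }k\le2^{cN}.
$$

In the norm setting we may take $B(\omega)\ge0$, and $\Omega$ a simplex or a budgeted set.

PROOF. Let $Q=[N]$, with answer set $[q]$ for $q=\lceil2/\eta\rceil$. Probe $j$ has $S_j=\{j\}$ and reads the answer. The uniform distribution on these probes is balanced.

A plan consists of a tree of depth less than $L$, together with a color $\chi(\ell)\in[s]$ and a string $\sigma^\ell\in[q]^N$ for each leaf. Put

$$
V_\ell=\frac1N\sum_{j}\ \sum_{t\ne\sigma^\ell_j}P_{\ell,(j,t)},\qquad\text{so that}\qquad P_\ell-V_\ell=\frac1N\sum_jP_{\ell,(j,\sigma^\ell_j)} .
$$

The outcome of the plan is

$$
g=\sum_\ell\Big(V_\ell\,p^{\chi(\ell)}+(P_\ell-V_\ell)\,p\Big).
\tag{V.9}
$$

On $\Omega_0$ this is a convex combination of points of $C$. In the norm setting it is nonnegative on all of $\Delta$. So the instance is admissible.

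*The plans are paths.* A tree has a bounded number of nodes, so there are $N^{O(1)}$ colored trees. Join the source to the sink by one branch for each. A branch is a series of bundles, one for each pair $(\ell,j)$. A bundle has $q$ parallel arcs, and arc $t$ carries the column

$$
\frac1N\Big(P_{\ell,(j,t)}\,p+\sum_{t'\ne t}P_{\ell,(j,t')}\,p^{\chi(\ell)}\Big).
$$

Source–sink paths correspond exactly to plans, and their columns add up to (V.9). There are $(qN)^L$ parameters, and $\Omega_0$ has $N^{O(1)}$ defining equations. Hence the encoding length is $N^{O(1)}$. In the norm setting all columns are nonnegative.

*Every scenario has a good plan.* Given $\omega$, take the tree of Lemma 2. Let $\sigma^\ell_j$ be a value of $t$ that maximizes $P_{\ell,(j,t)}$. Then $V_\ell=\mathbb E_jW_\ell(j)\le\eta$. Color the leaves by Lemma 1, with weights $V_\ell$. This gives

$$
g=\Big(\sum_\ell P_\ell\Big)p+\sum_i\epsilon_ip^i,\qquad|\epsilon_i|\le\eta .
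$$

The sum $\sum_\ell P_\ell$ equals $1$ on $\Omega_0$ and is at most $1+\eta$ on $\Delta$. So $F(g)<a$ by (V.7).

*Short lists fail.* Fix a plan and a string $z\in[q]^N$. At $\omega^z$, one leaf $\ell$ has mass one and the others have mass zero. Thus

$$
g=p^{\chi(\ell)}+\operatorname{agr}(z,\sigma^\ell)\big(p-p^{\chi(\ell)}\big).
$$

If $\operatorname{agr}(z,\sigma^\ell)\le\eta$, then $F(g)>b$ by (IV.4). The plan has at most $q^L$ leaves. By Hoeffding's inequality and a union bound, it costs at most $b$ for at most a fraction $q^Le^{-\eta^2N/2}$ of the strings $z$. Hence $\mathrm{Adapt}_k>b$ whenever $k<q^{-L}e^{\eta^2N/2}$. □

### C. Hardness of Approximation

We use the PCP theorem in the following form [11]. It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least one tenth of the clauses.

**Proposition 6:** Let $a<b$ be a gap pair. It is NP-hard to distinguish $\mathrm{CompAdapt}>b$ from $\mathrm{CompAdapt}<a$ on path instances, even if the graph consists of parallel arcs. In the norm setting we may take $B(\omega)\ge0$, and $\Omega$ a simplex or a budgeted set.

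PROOF. Let $Q$ be the set of clauses of a formula. Adding dummy variables if necessary, regard each clause as a constraint on exactly three distinct variables. Its answers are the assignments to these variables that satisfy it. There are two kinds of probes.

- The probe of a clause $j$ has $S_j=\{j\}$ and reads the answer.
- The probe of a variable $v$ has as $S_v$ the clauses that contain $v$. It reads the value that the answer gives to $v$.

Choosing the probe of $v$ with probability $|S_v|/(3|Q|)$ gives a balanced distribution.

A plan is a tree of depth less than $L$ with a color for each leaf. Its outcome is

$$
g=\sum_\ell P_\ell\,p^{\chi(\ell)} .
$$

Outcomes lie in $C$ as before. There are polynomially many plans, and we give each one an arc from the source to the sink. The instance can be constructed in polynomial time.

Suppose that the formula is satisfiable. Let $z$ answer every clause according to one satisfying assignment. Under $z$, each probe has the same reading on all of its questions. So at $\omega^z$, every tree has one leaf of mass one, and its other leaves have mass zero. Every plan then has outcome $p^i$ for some $i$. Hence $\mathrm{CompAdapt}>b$.

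Suppose instead that every assignment violates at least a tenth of the clauses. Given $\omega\in\Omega$, take the tree of Lemma 2. We claim that every leaf has $P_\ell\le31\eta$.

Fix a leaf with $P_\ell>\eta$. Let $\sigma_v$ be a reading of largest mass for the probe of $v$ at this leaf. For the balanced distribution above,

$$
\mathbb E\,W_\ell=\frac1{3|Q|}\sum_{j\in Q}\sum_tP_{\ell,(j,t)}\cdot\big|\{v\text{ in }j:\ t_v\ne\sigma_v\}\big| .
$$

If $\sigma$ violates clause $j$, then every answer to $j$ differs from $\sigma$ in some variable. Both parts of Lemma 2 now give

$$
\eta\ \ge\ \mathbb E\,W_\ell\ \ge\ \frac1{3|Q|}\sum_{j\text{ violated by }\sigma}M_\ell(j)\ \ge\ \frac{P_\ell-\eta}{30}.
$$

This proves the claim.

Color the leaves by Lemma 1, with weights $P_\ell$. Then $g=(\sum_\ell P_\ell)p+\sum_i\epsilon_ip^i$ with $|\epsilon_i|\le31\eta$. By (V.7), this plan costs less than $a$ at $\omega$. Hence $\mathrm{CompAdapt}<a$. □

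*Remark 3:* The hardness also applies to choosing a first-stage decision. In the norm setting, suppose that a polynomial-time algorithm finds a decision within a factor $\alpha<\rho(F)$ of optimal whenever $X=\{0,1\}$. Take a gap pair with $b>\alpha a$.

Given a formula $\varphi$, fix one variable in both ways to get $\varphi_0$ and $\varphi_1$. Apply the PCP reduction and Proposition 6 to each. Let $x$ select between the two instances, over the product of their uncertainty sets. If exactly one formula is satisfiable, the algorithm must select the other. So $\varphi_{1-x}$ is satisfiable exactly when $\varphi$ is, and iterating decides SAT. This is Selman's selector argument [20].

## VI. THE THRESHOLD AND EXAMPLES

PROOF OF THEOREMS 1 AND 2. Part (a) of Theorem 2 follows from Propositions 1 and 2. If $0<\varepsilon<\gamma(F)$, there is a gap pair with $b-a>\varepsilon$. If $1<\alpha<\rho(F)$, there is a gap pair with $b>\alpha a$. For these pairs, Proposition 4 gives the lower bound in (b). It applies to all large $d$, since unused coordinates can be added. Proposition 3 gives the matching upper bound. Propositions 5 and 6 give (c) and (d). Theorem 1 is the case $F=\|\cdot\|_\infty$, for which $\rho(F)=m$. □

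The table lists several thresholds.

| Cost $F(u)$ | Range $C$ | Envelope $\hat F(u)$ | Threshold |
|---|---|---|---|
| largest coordinate | $\mathbb R^m_+$ | $\mathbf 1^\top u$ | ratio $m$ |
| $\ell_p$ norm | $\mathbb R^m_+$ | $\mathbf 1^\top u$ | ratio $m^{1-1/p}$ |
| sum of the $r$ largest coordinates | $\mathbb R^m_+$ | $\mathbf 1^\top u$ | ratio $m/r$ |
| absolute value | $[-1,1]$ | $1$ | additive error $1$ |
| quasi-concave | compact | $F(u)$ | exact |

*A dichotomy.* In the additive setting, $\gamma(F)=0$ exactly when $F$ is quasi-concave. So there are only two possibilities for a fixed cost. Either $d+1$ plans are always exact, or every sufficiently small fixed error requires $2^{\Theta(d)}$ plans in the worst case.

*Covering constraints.* The scheduling model of [3] has constraints of the form $B(\omega)y\ge\mathbf 1$. For $m\ge2$ such rows, take $F(u)=-\min_iu_i$ on $\mathbb R^m_+$. Every point of the orthant is a convex combination of points on the axes, so $\hat F\equiv0$. Thus $-1<-\delta$ is a gap pair for every $0<\delta<1$.

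By Proposition 4, for a suitable set $Y$ of binary plans, complete adaptability meets all the requirements. Yet every list of at most $2^{cd}$ plans has a scenario in which each listed plan meets less than a fraction $\delta$ of some requirement. With two uncertain covering rows, subexponential lists therefore guarantee no constant factor.

## VII. CONCLUSION

For discrete recourse and a fixed number of uncertain rows, the worst-case power of finite adaptability is determined by the quasi-concave envelope of the cost. Level $d+1$ attains the envelope, and any fixed improvement requires an exponential level. By Remark 2, the threshold for polynomially many plans is the same for every fixed number of stages. Under the Oracle Assumption, $d+1$ plans also match the best polynomial-time approximation of the fully adaptable value, unless P = NP. The match is exact in the norm setting, and holds up to an arbitrarily small error in the additive setting.

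These are worst-case statements, and the constants in the exponents are small. They are consistent with the good performance of a few plans on the random instances of [3]. The lower bounds use discrete recourse, and we make no claim for convex recourse or for every shape of uncertainty set. On simplices and budgeted sets our bound has the form $2^{d^c}$, and the true exponent there remains open.
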